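# Exact dimension thresholds for quasi-posteriors in nonparametric instrumental variables models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kato (2013) gave sufficient conditions on the sieve dimension $k$ under which the quasi-posterior of the nonparametric instrumental variables model contracts and satisfies a Bernstein–von Mises theorem in total variation. We replace both conditions by necessary and sufficient ones. Let $v_n$ be the trace of the covariance matrix of the approximating normal law. For locally flat priors, the quasi-posterior is consistent if and only if $v_n\to0$. It then contracts at exactly the rate "sieve bias plus $\sqrt{v_n}$". Throughout this range we find the asymptotic value of the total variation distance to the normal law. When the density of the regressor is bounded away from zero, the distance tends to zero if and only if $kv_n\to0$, and to one if and only if $kv_n\to\infty$. The main tool is an orthogonal expansion of the determinant of the estimated operator, which takes the place of operator norm perturbation bounds.

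## 1. Introduction

### 1.1. Overview

We observe $n$ independent copies of $(Y,X,W)$, with $(X,W)\in[0,1]^2$, from the nonparametric instrumental variables (NPIV) model
$$Y=g_0(X)+U,\qquad \mathbb E[U\mid W]=0 .$$
Recovering $g_0\in L_2[0,1]$ requires inverting a compact operator that must itself be estimated. The quasi-Bayesian method exponentiates a minimum distance criterion and combines it with a prior on a $k$-dimensional sieve.

Theorem 1 of Kato (2013) describes the resulting quasi-posterior. Let $\tau$ be the smallest singular value of the operator's $k\times k$ sieve matrix, and let $s>1/2$ be the smoothness of $g_0$. The theorem gives contraction at rate $k^{-s}+\tau^{-1}\sqrt{k/n}$ if
$$k\log k/(n\tau^2)\to0. \tag{1}$$
It also gives approximation in total variation by a normal law $N(\hat b,V_n)$, with $V_n$ nonrandom, if
$$k^3\log k/(n\tau^2)\to0. \tag{2}$$

This paper determines when these two conclusions hold. The relevant quantity is $v_n=\operatorname{tr}V_n$, which satisfies
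$$1/(n\tau^2)\lesssim v_n\lesssim k/(n\tau^2). \tag{3}$$
Our results are as follows.

1. For locally flat priors, the quasi-posterior is consistent if and only if $v_n\to0$. We obtain matching upper and lower bounds on its contraction rate.
2. Whenever $v_n\to0$, the total variation distance to $N(\hat b,V_n)$ equals an explicit nonrandom number up to $o_P(1)$. If the density of $X$ is bounded away from zero, this number tends to zero if and only if $kv_n\to0$.
3. Every one-dimensional marginal has its normal approximation under $v_n\to0$ alone, even when the joint distance tends to one.

By (3), the left side of (2) exceeds $kv_n$ by a factor between $k\log k$ and $k^2\log k$, and both extremes occur. In the mildly ill-posed case with the rate-optimal dimension, (2) requires $s>1$. We obtain the Bernstein–von Mises theorem for every $s>1/2$ and show that $1/2$ cannot be lowered. The necessity statements hold for each individual design, not only for a least favorable one.

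### 1.2. Literature review and contributions

The closest work is Kato (2013), whose quasi-posterior we study without modification. It builds on Chernozhukov and Hong (2003) and on the consistency theory of Liao and Jiang (2011). Later research has concentrated on Gaussian process priors. Wang et al. (2021) obtain optimal contraction rates with a kernel first stage. Kankanala (2025) treats general conditional moment restrictions, obtaining contraction rates and a Bernstein–von Mises theorem that yields exact coverage for linear functionals. These papers give sufficient conditions for priors that regularize. We know of no earlier necessary and sufficient condition for either conclusion of Kato's theorem.

The center $\hat b$ is the series two-stage least squares estimator. Its theory (Blundell, Chen and Kristensen, 2007; Chen and Christensen, 2018) is also expressed through $\tau$. Chen and Christensen control the estimated operator under conditions of the type (1); they cover overidentified sieves and uniform norms, which we do not. With a known first stage, the trace is the familiar variance term; see, for example, Han, Lane and Sokullu (2026), who study minimax rates under weak identification. We show that the same trace decides whether the first stage can be estimated well enough.

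Dimension restrictions in Bernstein–von Mises theorems usually arise from a nonquadratic log likelihood, as in Panov and Spokoiny (2015). Here the log quasi-likelihood is quadratic, and the obstruction is its random Hessian. The distance between centered normal laws is governed, up to constants, by a Frobenius norm (Devroye, Mehrabian and Reddad, 2018), which already suggests that $kv_n\to0$ is sufficient. The threshold $v_n\to0$, the two converses and the exact value of the distance require further arguments.

We use several ideas from elsewhere. Second moments of determinants were used to control spectral radii by Bordenave, Chafaï and García-Zelada (2022), and for variance profiles by Hachem and Louvaris (2025) and Han (2025). Their matrices have independent entries. Ours are averages of independent rank-one matrices, and we expand their determinants as U-statistics in the manner of Hoeffding. Lemma 5 is an elementary instance of the interpolation method of Nourdin, Nualart and Peccati (2016). The annulus argument in Section 5.2 adapts a lemma of Borell (1974).

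### 1.3. Organization and notation

Section 2 explains the thresholds informally. Section 3 states the results, Section 4 gives examples, Section 5 contains the proofs, and Section 6 discusses scope.

We write $\mathbb E_n$ for sample averages and $\mathcal D_n$ for the data. The symbol $\|\cdot\|$ denotes the $L_2[0,1]$ norm of a function and the Euclidean norm of a vector. Matrices carry the operator norm $\|\cdot\|_{\rm op}$ and the Frobenius norm $\|\cdot\|_F$, and $\preceq$ is the semidefinite order. We set $\|P-Q\|_{\rm TV}=\sup_A|P(A)-Q(A)|$ and $(n)_j=n(n-1)\cdots(n-j+1)$. Constants $C$, and those implicit in $\lesssim$ and $\asymp$, do not depend on $n$.

## 2. The two thresholds: Informal discussion

This section is motivation only. In suitable coordinates, the estimated operator times the inverse of the true one is $I+M$. The entries in column $l$ of $M$ have variance of order $\omega_l$, where $\omega_1,\dots,\omega_k$ are the eigenvalues of $V_n$.

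The usual way to invert $I+M$ is to make $\|M\|_{\rm op}$ small. This needs $k\max_l\omega_l\to0$, which is (1) without the logarithm. But $\det(I+M)$ is the sum of the principal minors of $M$, and those of order $j$ contribute a variance of at most $(Cv_n)^j$. So the determinant is close to one as soon as $v_n\to0$, even if $\|M\|_{\rm op}\to\infty$. Cramer's rule then controls the estimator.

Total variation is more demanding because it registers all $k^2$ entries of $M$. Their squares add up to about $kv_n$, which gives the second threshold.

## 3. Main results

### 3.1. Posterior construction

Let $\{\phi_l\}$ be the orthonormal wavelet basis of Cohen, Daubechies and Vial (1993), ordered by resolution and starting at level $J_0$. Let $J_n\to\infty$ be any nonrandom sequence, and put $k=2^{J_n}$ and $\phi=(\phi_1,\dots,\phi_k)^T$. For a constant $C_2$,
$$k/C_2\le\|\phi(w)\|^2\le C_2k\qquad\text{for all }w\in[0,1]. \tag{4}$$
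The upper bound is Lemma 1(i) of Kato (2013). For the lower bound, note that the projection kernel $x\mapsto\phi(w)^T\phi(x)$ integrates to one, is supported in an interval of length $O(1/k)$, and has squared norm $\|\phi(w)\|^2$. The Cauchy–Schwarz inequality gives the claim.

For $b\in\mathbb R^k$ let $g_b=\phi^Tb$. Let $\mathbf Y=(Y_i)_{i\le n}$, let $\mathbf X$ have rows $\phi(X_i)^T$, and let $P$ be the orthogonal projection onto the column space of the matrix with rows $\phi(W_i)^T$. Given a prior density $\pi_n$ on $\mathbb R^k$, the quasi-likelihood and quasi-posterior are
$$p_b=\exp\{-\tfrac12\|P(\mathbf Y-\mathbf Xb)\|^2\},\qquad \Pi_n(db\mid\mathcal D_n)\propto p_b\,\pi_n(b)\,db .$$

Put $\Phi_{WX}=\mathbb E[\phi(W)\phi(X)^T]$, define $\Phi_{XW},\Phi_{WW},\Phi_{XX}$ analogously, and denote the sample versions by hats. When $\hat\Phi_{WX}$ is invertible, $p_b$ is proportional to the density of $N(\hat b,\hat V_n)$, where
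$$\hat b=\hat\Phi_{WX}^{-1}\mathbb E_n[\phi(W_i)Y_i],\qquad \hat V_n=n^{-1}\hat\Phi_{WX}^{-1}\hat\Phi_{WW}\hat\Phi_{XW}^{-1}.$$
Otherwise $\hat b$ and $\hat V_n$ are defined arbitrarily. The population counterparts are
$$b^*=\Phi_{WX}^{-1}\mathbb E[\phi(W)Y],\qquad V_n=n^{-1}\Phi_{WX}^{-1}\Phi_{WW}\Phi_{XW}^{-1},\qquad v_n=\operatorname{tr}V_n .$$
Finally, $b_0=\int\phi g_0$, $\tau=s_{\min}(\Phi_{WX})$ is the smallest singular value, and $\beta_n=\|g_{b^*}-g_0\|$ is the sieve bias. Note that $\|b^*-b_0\|\le\beta_n$ and $\|b-b_0\|\le\|g_b-g_0\|$.

### 3.2. Basic assumptions

**Assumption 1.** For some $C_1>1$, the pair $(X,W)$ has a density $f_{X,W}\le C_1$, $\mathbb E[U^2\mid W]\le C_1$, and $\Phi_{WW}\succeq C_1^{-1}I$.

**Assumption 2.** The matrix $\Phi_{WX}$ is invertible, and $\beta_n\to0$.

Assumption 1 is Kato's Assumption 1. It implies $\Phi_{WW},\Phi_{XX}\preceq C_1I$, and hence (3). Assumption 2 follows from his remaining assumptions. They include $\|g_0-g_{b_0}\|\lesssim k^{-s}$, $\tau>0$ and
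$$\|\mathbb E[\phi(W)(g_0-g_{b_0})(X)]\|\le C_1\tau\|g_0-g_{b_0}\|, \tag{5}$$
which together give $\beta_n\lesssim k^{-s}$.

Our condition on the prior involves no rates. It is a dimension-free form of the classical requirement that the prior density be positive and continuous at the truth.

**Condition (Q).** For all large $n$, we have $\pi_n(b_0)>0$ and $\pi_n(b)\le\pi_n(b_0)\exp\{C_3(1+\|b-b_0\|^2)\}$ for all $b$, where $C_3$ is a constant. Moreover,
$$\lim_{\delta\downarrow0}\limsup_{n\to\infty}\sup_{\|b-b_0\|\le\delta}\left|\frac{\pi_n(b)}{\pi_n(b_0)}-1\right|=0 .$$

To include every prior covered by Kato's theorem, we also allow the hypotheses of its first half.

**Condition (K).** Kato's Assumptions 1–4 hold. Beyond Assumption 1 and (5), these require that the operator be injective, that $g_0\in B^s_{\infty,\infty}$ or $B^s_{2,2}$ with $s>1/2$ below the regularity of the basis, and that $\tau\gtrsim k^{-r}$ or $\tau\gtrsim e^{-ck}$. Condition (1) holds. For some $\epsilon_n\to0$ with $n\epsilon_n^2\gtrsim k$, and some $L_n\to\infty$:

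- the prior mass of $\{\|b-b_0\|\le\epsilon_n\}$ is at least $e^{-Cn\epsilon_n^2}$;
- the ratio $\sup\pi_n/\inf\pi_n$ over $\{\|b-b_0\|\le L_n(k^{-s}+\epsilon_n/\tau)\}$ tends to one.

Condition (K) implies Assumption 2 and $v_n\to0$. We use one result proved under it. Step 1 of the proof of Theorem 1 in Kato (2013), which does not use (2), shows that
$$\|\Pi_n(\cdot\mid\mathcal D_n)-N(\hat b,\hat V_n)\|_{\rm TV}\xrightarrow{P}0. \tag{6}$$

### 3.3. General theorems

The quasi-posterior is called *consistent* if $\Pi_n(\|g_b-g_0\|>\epsilon\mid\mathcal D_n)\to0$ in probability for every $\epsilon>0$.

**Theorem 1.** *Let Assumptions 1 and 2 hold.*

*(i) Under (Q), the quasi-posterior is consistent if and only if $v_n\to0$.*

*(ii) Suppose that $v_n\to0$ and that (Q) or (K) holds. Then $\|\hat b-b^*\|=O_P(\sqrt{v_n})$ and (6) holds. With $\varepsilon_n=\beta_n+\sqrt{v_n}$, for every $t_n\to\infty$,*
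$$\Pi_n\big(\varepsilon_n/t_n\le\|g_b-g_0\|\le t_n\varepsilon_n\mid\mathcal D_n\big)\xrightarrow{P}1. \tag{7}$$

*Proof.* See Section 5.2.

To state the second theorem, define
$$\ell(w)=\phi(w)^T\Phi_{WW}^{-1}\phi(w),\qquad \Omega_n=\mathbb E[\ell(W)\phi(X)\phi(X)^T],\qquad \rho_n^2=\operatorname{tr}(V_n\Omega_n).$$
By (4), $\ell(w)\asymp k$ uniformly in $w$. Hence
$$\rho_n^2\asymp k\operatorname{tr}(V_n\Phi_{XX})\lesssim kv_n,\qquad\text{and}\qquad \rho_n^2\asymp kv_n\ \text{ if }\inf f_X>0. \tag{8}$$

**Theorem 2.** *Assume the conditions of Theorem 1(ii). Let $h\sim N(0,V_n)$ and $\eta\sim N(0,1)$ be independent, and put $\Psi_n=\mathbb P(4\eta^2\le h^T\Omega_nh)$. Then*
$$\|\Pi_n(\cdot\mid\mathcal D_n)-N(\hat b,V_n)\|_{\rm TV}=\Psi_n+o_P(1), \tag{9}$$
*and*
$$1-(1+\rho_n^2/4)^{-1/2}\le\Psi_n\le\mathbb P(|\eta|\le\rho_n/2). \tag{10}$$
*In particular, the distance in (9) tends to zero in probability if and only if $\rho_n\to0$, and to one if and only if $\rho_n\to\infty$.*

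*Proof.* See Section 5.3.

We say that the *Bernstein–von Mises property* holds if the distance in (9) is $o_P(1)$. This is the second conclusion of Kato's theorem. Combining Theorems 1 and 2 with (8) gives the following.

**Corollary 1.** *(i) Under (K), the Bernstein–von Mises property holds if $kv_n\to0$. If $\inf f_X>0$, this condition is also necessary.*

*(ii) Let Assumptions 1 and 2 and (Q) hold, with $\inf f_X>0$. The quasi-posterior is consistent and has the Bernstein–von Mises property if and only if $kv_n\to0$.*

**Remark 1.** Suppose that $\tau\gtrsim k^{-r}$ and that $k\asymp n^{1/(2r+2s+1)}$, the rate-optimal choice. Then $kv_n\lesssim k^{1-2s}$. So all the priors in Section 4 of Kato (2013) have the Bernstein–von Mises property for every $s>1/2$. When $\tau\asymp k^{-r}$, the left side of (2) is of order $k^{2-2s}\log k$, which vanishes only for $s>1$.

**Remark 2.** The variance of $h^T\Omega_nh$ is $O(\rho_n^2k/(n\tau^2))$. Under (1), therefore, $\Psi_n=\mathbb P(|\eta|\le\rho_n/2)+o(1)$. The general formula is needed when a few directions dominate $V_n$.

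Between the two thresholds, the normal approximation fails jointly but holds for each linear functional.

**Theorem 3.** *Assume the conditions of Theorem 1(ii). Let $a_n\in\mathbb R^k\setminus\{0\}$ be nonrandom, and put $\sigma_n^2=a_n^TV_na_n$. The total variation distance between the quasi-posterior law of $a_n^Tb$ and $N(a_n^T\hat b,\sigma_n^2)$ is $o_P(1)$. Moreover,*
$$a_n^T(\hat b-b^*)=a_n^T\Phi_{WX}^{-1}\mathbb E_n[\phi(W_i)U_i]+o_P(\sigma_n).$$

*Proof.* See Section 5.4.

The leading term has variance $\sigma_n^2$ when $\mathbb E[U^2\mid W]=1$. As usual for quasi-posteriors, the sampling and posterior variances may differ otherwise.

## 4. Priors and designs: Examples

**Proposition 1.** *Condition (Q) holds for the following priors, whatever the growth of $k$.*

*(Product prior.) $\pi_n(b)=\prod_lq(b_l)$, where $q$ is a positive differentiable density with $|(\log q)'(x)|\le L|x|$. This includes the centered normal, Student, Cauchy and logistic densities.*

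*(Isotropic prior.) $\pi_n(b)\propto q(\|b\|)$, where $q$ is a bounded density on $[0,\infty)$ that has all moments and is positive and continuous at $\|g_0\|$.*

*Proof.* For the product prior, the mean value theorem and the Cauchy–Schwarz inequality give
$$|\log\pi_n(b)-\log\pi_n(b_0)|\le L\|b-b_0\|(\|b-b_0\|+2\|g_0\|).$$
For the isotropic prior, use $\|b_0\|\to\|g_0\|$. ∎

Next consider the designs
$$f_{X,W}(x,w)=1-c+c\sum_{l\ge1}\mu_l\phi_l(x)\phi_l(w),$$
where $\mu_l=1$ for $l\le2^{J_0}$. For larger $l$, take one of the following:

- **(a)** $\mu_l=l^{-r}$, with $r>1$;
- **(b)** $\mu_l=l^{-r}$ if $l$ is a power of two and $\mu_l=l^{-r+1/2}$ otherwise, with $r>3/2$.

The series converges uniformly by (4). For small $c>0$ it defines a bounded density with uniform marginals. In both designs $b^*=b_0$, $\tau\asymp k^{-r}$ and $v_n\asymp n^{-1}\sum_{l\le k}\mu_l^{-2}$. The table lists the quantity that must be $o(n)$, for priors satisfying (Q).

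| Design | Condition (1) | Consistency, exact | Condition (2) | Bernstein–von Mises, exact (given consistency) |
|---|---|---|---|---|
| (a) | $k^{2r+1}\log k$ | $k^{2r+1}$ | $k^{2r+3}\log k$ | $k^{2r+2}$ |
| (b) | $k^{2r+1}\log k$ | $k^{2r}$ | $k^{2r+3}\log k$ | $k^{2r+1}$ |

In design (a), take $k\asymp n^{1/(2r+2s+1)}$ with any $s>0$. Then $\rho_n^2\asymp k^{1-2s}$. The distance in (9) tends to zero for $s>1/2$, stays away from zero and one for $s=1/2$, and tends to one for $s<1/2$.

In design (b), suppose that $\beta_n\lesssim k^{-s}$ and take $k\asymp n^{1/(2r+2s)}$. Theorem 1 gives the contraction rate $n^{-s/(2r+2s)}$. This is polynomially faster than $n^{-s/(2r+2s+1)}$, the best that a bound of the form $k^{-s}+\tau^{-1}\sqrt{k/n}$ can give.

## 5. Proofs

### 5.1. Technical lemmas

Take a singular value decomposition $\Phi_{WW}^{-1/2}\Phi_{WX}=O_1\Lambda O_2^T$, with $\Lambda=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_k)$. Define the random vectors
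$$\psi=O_1^T\Phi_{WW}^{-1/2}\phi(W),\qquad \chi=O_2^T\phi(X),\qquad \xi=\Lambda^{-1}\chi .$$
Subscripts on them index observations, and superscripts index coordinates. We have $\mathbb E\psi\psi^T=\mathbb E\psi\xi^T=I$ and $\|\psi\|^2=\ell(W)$. Put
$$G=\mathbb E_n[\psi_i\psi_i^T],\qquad B=I+M=\mathbb E_n[\psi_i\xi_i^T],\qquad \bar u=\mathbb E_n[\psi_i(Y_i-g_{b^*}(X_i))].$$
Then $V_n=n^{-1}O_2\Lambda^{-2}O_2^T$, so $v_n=\sum_l\omega_l$ with $\omega_l=1/(n\lambda_l^2)$. When $B$ is invertible,
$$\hat b-b^*=O_2\Lambda^{-1}B^{-1}\bar u,\qquad \hat V_n=n^{-1}O_2\Lambda^{-1}B^{-1}GB^{-T}\Lambda^{-1}O_2^T. \tag{11}$$
Write $\kappa=C_1^2$.

**Lemma 1.** *For every $k\times k$ matrix $H$, $\mathbb E(\psi^TH\chi)^2\le\kappa\|H\|_F^2$. Moreover,*
$$k^2/n\le\kappa v_n,\qquad \|\psi\|^2\le Ck,\qquad \|\xi\|^2\le Cknv_n,\qquad \mathbb E\|G-I\|_F^2\le Ck^2/n .$$

*Proof.* Since $f_{X,W}\le C_1$ and the basis is orthonormal,
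$$\mathbb E(\psi^TH\chi)^2\le C_1\|\Phi_{WW}^{-1/2}O_1HO_2^T\|_F^2\le\kappa\|H\|_F^2 .$$
Taking $H=\Lambda$ gives $(\sum\lambda_l^2)^2=(\mathbb E\psi^T\Lambda\chi)^2\le\kappa\sum\lambda_l^2$. Hence $k^2\le\sum\lambda_l^2\sum\lambda_l^{-2}\le\kappa nv_n$. The bounds on $\psi$ and $\xi$ follow from (4) and $\lambda_k^{-2}\le nv_n$. Finally, $\mathbb E\|G-I\|_F^2\le\mathbb E\|\psi\|^4/n$. ∎

The next lemma is the main tool. Put $c_p=(n)_p/n^p$, so that $1-p^2/n\le c_p\le1$.

**Lemma 2.** *Let $p\le n/2$, and let $T_i=\alpha_i\zeta_i^T$, $i\le n$, be i.i.d., with $\alpha_i,\zeta_i\in\mathbb R^p$ and $\mathbb ET_i=\operatorname{diag}(\theta_1,\dots,\theta_p)$. Suppose that, for some $S\succeq0$,*
$$\mathbb E(\alpha_1^TH\zeta_1)^2\le\operatorname{tr}(HSH^T)\qquad\text{for all }H .$$
*Write $\hat T=\mathbb E_n[T_i]$.*

*(a) If all $\theta_l=1$ and $x=2\operatorname{tr}S/n\le1/2$, then*
$$\mathbb E(c_p^{-1}\det\hat T-1)^2\le2x,\qquad \mathbb E\{c_p^{-1}\det\hat T-1-\operatorname{tr}(\hat T-I)\}^2\le2x^2 .$$

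*(b) If $\theta_l=1$ for $l<p$ and $x=2\sum_{l<p}S_{ll}/n\le1/2$, then $\mathbb E(\det\hat T)^2\le2\theta_p^2+8S_{pp}/n$.*

*Proof.* By linearity in each row,
$$\det\hat T=n^{-p}\sum_{i:\{1,\dots,p\}\to\{1,\dots,n\}}\det\big((T_{i(l)})_{lm}\big)_{l,m\le p}.$$
If the map $i$ is not injective, two rows are proportional and the term vanishes. Let $\bar T_i=T_i-\mathbb ET_i$ and $\vartheta_L=\prod_{l\notin L}\theta_l$. For injective $i$, a second expansion in the rows shows that the term equals
$$\sum_{L\subset\{1,\dots,p\}}\vartheta_L\det\big((\bar T_{i(l)})_{lm}\big)_{l,m\in L}.$$
An injection defined on a set of size $j$ has $(n)_p/(n)_j$ injective extensions. Therefore $\det\hat T=c_p\sum_{j=0}^pD_j$, where $D_0=\prod_l\theta_l$ and
$$D_j=\frac1{(n)_j}\sum_{i_1<\dots<i_j}d_j(\bar T_{i_1},\dots,\bar T_{i_j}),$$
$$d_j(H_1,\dots,H_j)=\sum_{l_1,\dots,l_j\text{ distinct}}\vartheta_{\{l_1,\dots,l_j\}}\det\big((H_a)_{l_al_b}\big)_{a,b\le j}.$$
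Each $d_j$ is multilinear, and the $\bar T_i$ are independent and centered. So terms with different index sets $\{i_1,\dots,i_j\}$ are orthogonal in $L^2$.

The number $\mathbb Ed_j(\bar T_1,\dots,\bar T_j)^2$ is a quadratic form of the $j$th Kronecker power of the covariance matrix of the entries of $T_1$. By assumption, that covariance is dominated by the covariance of a matrix with independent $N(0,S)$ rows. Kronecker powers preserve the order of positive semidefinite matrices. For an upper bound, we may thus replace $\bar T_1,\dots,\bar T_j$ by independent Gaussian matrices of this kind.

After this replacement, terms of $d_j$ with different ordered tuples $(l_1,\dots,l_j)$ are orthogonal, because one is linear in a centered row that does not occur in the other. With $L=\{l_1,\dots,l_j\}$, each determinant has second moment $j!\det(S_{lm})_{l,m\in L}$. By Hadamard's inequality this is at most $j!\prod_{l\in L}S_{ll}$. Each $L$ arises from $j!$ tuples, and $D_j$ has $\binom nj$ summands. Since $(n)_j\ge(n/2)^j$,
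$$\mathbb ED_j^2\le j!\,(2/n)^j\sum_{|L|=j}\vartheta_L^2\prod_{l\in L}S_{ll}.$$

In case (a), this gives $\mathbb ED_j^2\le x^j$, while $D_0=1$ and $D_1=\operatorname{tr}(\hat T-I)$. Both claims follow by orthogonality. In case (b), split the sum according to whether $p\in L$:
$$\sum_j\mathbb ED_j^2\le\theta_p^2\sum_{j\ge0}x^j+\frac{2S_{pp}}n\sum_{j\ge1}jx^{j-1}\le2\theta_p^2+\frac{8S_{pp}}n.\qquad∎$$

**Lemma 3.** *Suppose that $v_n\to0$. Then $\det B-1$, $\operatorname{tr}M$ and $\|G-I\|_F$ are $O_P(\sqrt{v_n})$. For any nonrandom matrices $F=F_n$ with $k$ columns,*
$$\|F\bar u\|=O_P(\|F\|_F/\sqrt n),\qquad \|F(B^{-1}-I)\bar u\|=O_P(\sqrt{v_n/n}\,\|F\|_F), \tag{12}$$
$$\|F(B^{-1}G^{1/2}-I)\|_F=O_P(\sqrt{v_n}\,\|F\|_F). \tag{13}$$

*Proof.* By Lemma 1, for large $n$, Lemma 2(a) applies to $B$ with $S=\kappa\Lambda^{-2}$, whose trace is $\kappa nv_n$. Also $1-c_k\le\kappa v_n$. With the bound on $G$ in Lemma 1, this proves the first claim. Put $\gamma=c_k^{-1}\det B=1+O_P(\sqrt{v_n})$ and $\tilde B=c_k^{-1}\operatorname{adj}B$, so that $\tilde B=\gamma B^{-1}$ when $B$ is invertible.

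Let $R$ be any function of one observation such that, for some $\sigma>0$,
$$\mathbb E[\psi R]=0,\qquad \mathbb E[(d^T\psi)^2R^2]\le\sigma^2\|d\|^2\quad\text{for all }d, \tag{14}$$
and put $u_R=\mathbb E_n[\psi_iR_i]$. For $a\ne0$, define $\zeta=\xi+tRa$, where $t^2=\kappa nv_n/(\sigma^2\|a\|^2)$. Then $\mathbb E\psi\zeta^T=I$, and Lemma 2(a) applies to $\psi\zeta^T$ with
$$S=2\kappa\Lambda^{-2}+2t^2\sigma^2aa^T,\qquad \operatorname{tr}S=4\kappa nv_n .$$
The sample mean of $\psi\zeta^T$ is $B+tu_Ra^T$. Its determinant is $\det B+ta^T(\operatorname{adj}B)u_R$, and its trace is $\operatorname{tr}B+ta^Tu_R$. Subtracting the expansions of Lemma 2(a) for this matrix and for $B$, we obtain
$$t^2\,\mathbb E\{a^T(\tilde B-I)u_R\}^2\le Cv_n^2 .$$
Summing over the rows of $F$ gives the first of the following bounds; the second is immediate from (14):
$$\mathbb E\|F(\tilde B-I)u_R\|^2\le Cv_n\sigma^2\|F\|_F^2/n,\qquad \mathbb E\|Fu_R\|^2\le\sigma^2\|F\|_F^2/n. \tag{15}$$

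First take $R=U+(g_0-g_{b^*})(X)$, so that $u_R=\bar u$. The definition of $b^*$ gives $\mathbb E[\psi R]=0$. By Assumption 1, (14) holds with $\sigma^2=2C_1+2\kappa\beta_n^2$. Now (12) follows from (15) and
$$B^{-1}-I=\gamma^{-1}(\tilde B-I)+(\gamma^{-1}-1)I .$$

Next take $R=\psi^{(m)}-\xi^{(m)}$, so that $u_R$ is column $m$ of $G-B$. By Lemma 1, (14) holds with $\sigma^2=C(k+\lambda_m^{-2})$, and these values sum over $m$ to at most $Cnv_n$. Summing (15) yields $\mathbb E\|F\tilde B(G-B)\|_F^2\le Cv_n\|F\|_F^2$. Hence $\|F(B^{-1}G-I)\|_F=O_P(\sqrt{v_n}\|F\|_F)$. This implies (13), because
$$B^{-1}G^{1/2}-I=(B^{-1}G-I)G^{-1/2}+(G^{-1/2}-I).\qquad∎$$

We also need a small ball bound. If $\mathcal Z$ is normal with any mean and covariance $\Sigma\ne0$, then
$$\mathbb P(\|\mathcal Z\|\le t)\le e^{1/2}\,\mathbb Ee^{-\|\mathcal Z\|^2/(2t^2)}\le e^{1/2}\det(I+\Sigma/t^2)^{-1/2}\le\frac{e^{1/2}\,t}{\sqrt{\operatorname{tr}\Sigma}}. \tag{16}$$

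### 5.2. Proof of Theorem 1

Steps 1 and 2 prove (ii), and with it the sufficiency in (i). Steps 3–5 prove the necessity.

**Step 1 (removal of the prior).** Suppose that $v_n\to0$, and write $\hat N=N(\hat b,\hat V_n)$. By (11) and Lemma 3 with $F=\Lambda^{-1}$,
$$\|\hat b-b^*\|=O_P(\sqrt{v_n}),\qquad \operatorname{tr}\hat V_n/v_n\xrightarrow{P}1,\qquad \int\|b-b^*\|^2\,d\hat N=O_P(v_n). \tag{17}$$

Under (K), (6) is the quoted result. Under (Q), the quasi-posterior is proportional to $q_n\,d\hat N$, where $q_n=\pi_n/\pi_n(b_0)$. With probability tending to one,
$$\int q_n^2\,d\hat N\le e^{2C_3+4C_3\|\hat b-b_0\|^2}\det(I-8C_3\hat V_n)^{-1/2}\le C,$$
since the determinant is at least $1-8C_3\operatorname{tr}\hat V_n$. Let $\delta_n=\sqrt{\varepsilon_n}$. By (17), $\hat N(\|b-b_0\|>\delta_n)=o_P(1)$. The Cauchy–Schwarz inequality and (Q) now give
$$\int|q_n-1|\,d\hat N\le\sup_{\|b-b_0\|\le\delta_n}|q_n(b)-1|+o_P(1)=o_P(1).$$
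This proves (6).

**Step 2 (exact rate).** By (6), it suffices to prove (7) for $\hat N$. We have
$$\big|\|g_b-g_0\|-\beta_n\big|\le\|b-b^*\| ,$$
so the upper bound follows from (17) and Markov's inequality.

For the lower bound, let $t_n\ge4$ and consider the event $\|g_b-g_0\|<\varepsilon_n/t_n$. If $\beta_n\le\sqrt{t_nv_n}$, it implies $\|b-b_0\|\le2\sqrt{v_n/t_n}$, which has $\hat N$-probability $o_P(1)$ by (16) and (17). If $\beta_n>\sqrt{t_nv_n}$, it implies $\|b-b^*\|\ge\beta_n/2\ge\sqrt{t_nv_n}/2$, which has $\hat N$-probability $o_P(1)$ by (17).

**Step 3 (consistency forces a large Hessian).** From now on, assume (Q) and consistency, with no condition on $k$ or $v_n$. We show that $\hat H=\mathbf X^TP\mathbf X$ is invertible with probability tending to one, and that
$$\operatorname{tr}\hat H^{-1}\xrightarrow{P}0. \tag{18}$$

Let $\mu(db)=p_b\,db$, and let $\mathcal B_t$ be the closed ball of radius $t$ about $b_0$. Fix $\epsilon>0$ so small that $1/2\le q_n\le2$ on $\mathcal B_{6\epsilon}$ for all large $n$. Consistency gives
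$$\varrho:=\frac{\mu(\mathcal B_{6\epsilon}\setminus\mathcal B_\epsilon)}{\mu(\mathcal B_\epsilon)}\le\frac{4\,\Pi_n(\mathcal B_\epsilon^c\mid\mathcal D_n)}{\Pi_n(\mathcal B_\epsilon\mid\mathcal D_n)}\xrightarrow{P}0 .$$
For $j\ge2$ let $\mathcal K_j=\{3j\epsilon\le\|b-b_0\|\le3(j+1)\epsilon\}$. By the triangle inequality,
$$j^{-1}\mathcal K_j+(1-j^{-1})\mathcal B_\epsilon\subset\mathcal B_{6\epsilon}\setminus\mathcal B_\epsilon .$$
The density of $\mu$ is log-concave. By the Prékopa–Leindler inequality, the set on the left has measure at least $\mu(\mathcal K_j)^{1/j}\mu(\mathcal B_\epsilon)^{1-1/j}$. Hence $\mu(\mathcal K_j)\le\varrho^j\mu(\mathcal B_\epsilon)$.

On the event $\varrho\le1/2$ it follows that $\mu(\mathcal B_\epsilon^c)\le\mu(\mathcal B_\epsilon)$. Then $\mu$ is finite, so $\hat H$ is invertible. The normalization of $\mu$ is a normal law with covariance $\hat H^{-1}$ that gives mass at least $1/2$ to $\mathcal B_\epsilon$. By (16), $\operatorname{tr}\hat H^{-1}\le4e\epsilon^2$. Since $\epsilon$ can be arbitrarily small, (18) follows.

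**Step 4 (a preliminary bound on $k$).** Conditioning on the instruments, and using (4) and $\operatorname{tr}P\le k$,
$$\mathbb E\operatorname{tr}\hat H\le n\,\mathbb E\big\|\mathbb E[\phi(X)\mid W]\big\|^2+C_2k^2\le C_1n+C_2k^2 .$$
The last inequality holds because Bessel's inequality gives
$$\|\mathbb E[\phi(X)\mid W=w]\|^2\le\int f_{X|W}(x\mid w)^2\,dx\le C_1/f_W(w).$$
Since $\operatorname{tr}\hat H^{-1}\ge k^2/\operatorname{tr}\hat H$, (18) and Markov's inequality force $k^2/n\to0$. By Lemma 1, $\|G-I\|_F=o_P(1)$.

Let $A=\mathbb E_n[\psi_i\chi_i^T]$, so that $O_2^T\hat HO_2=nA^TG^{-1}A$ when $G$ is invertible. Define
$$h_m=\inf\{n\|Az\|^2:z\in\mathbb R^k,\ z^{(m)}=1\}.$$
When $A$ is invertible, $1/h_m$ is the $m$th diagonal entry of $(nA^TA)^{-1}$. So (18) implies
$$\sum_{m=1}^k1/h_m\xrightarrow{P}0. \tag{19}$$

**Step 5 (proof that $v_n\to0$).** We claim that, for all large $n$, whenever $0\le p<m\le k$ and $\sum_{l\le p}\omega_l\le1/(64\kappa)$,
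$$\mathbb P\{h_m\le512\kappa(\omega_m^{-1}+k-p)\}\ge1/2. \tag{20}$$

Let $\Delta$ be the leading principal minor of $B$ of order $p$, with $\Delta=1$ if $p=0$. By Step 4, $c_p\ge1/2$ for large $n$. Lemma 2(a) applies with $x\le1/32$, so Chebyshev's inequality gives $\mathbb P(\Delta\ge1/4)\ge3/4$.

For $j>p$, let $\Delta_j=\det\mathbb E_n[\alpha_i\zeta_i^T]$, where
$$\alpha=(\psi^{(1)},\dots,\psi^{(p)},\psi^{(j)})^T,\qquad \zeta=(\xi^{(1)},\dots,\xi^{(p)},\chi^{(m)})^T .$$
Here $\mathbb E\alpha\zeta^T=\operatorname{diag}(1,\dots,1,\lambda_m1\{j=m\})$. By Lemma 1, Lemma 2(b) applies in dimension $p+1$ with $S=\kappa\operatorname{diag}(\lambda_1^{-2},\dots,\lambda_p^{-2},1)$. It gives
$$n\sum_{j>p}\mathbb E\Delta_j^2\le2n\lambda_m^2+8\kappa(k-p)\le8\kappa(\omega_m^{-1}+k-p).$$

If $\Delta\ne0$, there is a vector $z$ supported on $\{1,\dots,p,m\}$, with $z^{(m)}=1$, for which the first $p$ coordinates of $Az$ vanish. By the Schur complement formula, coordinate $j>p$ of $Az$ equals $\Delta_j/\Delta$. Thus $h_m\le n\sum_{j>p}\Delta_j^2/\Delta^2$. By Markov's inequality, the numerator is at most $32\kappa(\omega_m^{-1}+k-p)$ with probability at least $3/4$. This proves (20).

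Suppose now that $v_n>\delta$ along a subsequence, where $0<\delta\le1/(64\kappa)$. Let $p_*$ be the smallest $p\in\{0,\dots,k-1\}$ such that
$$\sum_{l\le p+1}\omega_l>\delta\qquad\text{or}\qquad\omega_{p+1}^{-1}\le k-p .$$
Then $\sum_{l\le p_*}\omega_l\le\delta$, so (20) applies to each $m$ with $p_m=\min(m-1,p_*)$. Put $\nu_m=(\omega_m^{-1}+k-p_m)^{-1}$. There are two cases.

- If $\omega_{p_*+1}^{-1}\le k-p_*$, then $\nu_m\ge1/\{2(k-p_*)\}$ for all $m>p_*$, because $\omega_m$ is nondecreasing. So $\sum_m\nu_m\ge1/2$.
- Otherwise $\sum_{l\le p_*+1}\omega_l>\delta$, and the minimality of $p_*$ gives $\nu_m\ge\omega_m/2$ for all $m\le p_*+1$. So $\sum_m\nu_m\ge\delta/2$.

The $\nu_m$-weighted average of the indicators of the events in (20) lies in $[0,1]$ and has mean at least $1/2$. It is therefore at least $1/4$ with probability at least $1/3$. On that event, $\sum_m1/h_m\ge\delta/(4096\kappa)$. This contradicts (19), so $v_n\to0$. ∎

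### 5.3. Proof of Theorem 2

Let $Z\sim N(0,I_k)$ be independent of the data, and let $\mathbb E_Z$ denote expectation over $Z$. Put $\Gamma=n^{-1}\mathbb E[\|\psi\|^2\xi\xi^T]$. Taking $h=n^{-1/2}O_2\Lambda^{-1}Z$ shows that $h^T\Omega_nh=Z^T\Gamma Z$ and $\rho_n^2=\operatorname{tr}\Gamma$.

We use the Hilbert norm $\|H\|_\diamond^2=(\operatorname{tr}H)^2+2\|H\|_F^2$ on square matrices. It satisfies
$$\mathbb E_Z(Z^THZ)^2\le\|H\|_\diamond^2,\qquad \|H_1H_2\|_\diamond\le\sqrt3\,\|H_1\|_F\|H_2\|_F .$$
The next lemma shows that $M^2$ is negligible at the critical scale, although $M$ is not.

**Lemma 4.** *If $v_n\to0$, then $\mathbb E\|M^TM-\Gamma\|_\diamond^2+\mathbb E\|M^2\|_\diamond^2\le Cv_n\rho_n^2$.*

*Proof.* Write $M=\sum_iM_i$ with $M_i=(\psi_i\xi_i^T-I)/n$. Then $n\mathbb E[M_1^TM_1]=\Gamma-I/n$. Taking traces gives $n\mathbb E\|M_1\|_F^2\le\rho_n^2$ and $k/n\le\rho_n^2$. Since also $k/n\le\kappa v_n$, we get $k/n\le\sqrt{\kappa v_n}\,\rho_n$. Lemma 1 further gives, for every $H$,
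$$\|M_1\|_F\le Cv_n,\qquad n\mathbb E[M_1M_1^T]\preceq\kappa v_nI,\qquad n\mathbb E(\operatorname{tr}HM_1)^2\le\kappa v_n\|H\|_F^2 .$$
The first bound uses $\|\psi\|\|\xi\|/n\le Ck\sqrt{v_n/n}\le Cv_n$. The second uses $\mathbb E[\|\xi\|^2(d^T\psi)^2]\le\kappa nv_n\|d\|^2$. The third uses $\lambda_k^{-2}\le nv_n$.

Let $M_i^\circ$ stand for either $M_i$ or $M_i^T$. Conditioning on $M_1$ and using the last two bounds, we get $\mathbb E\|M_1^\circ M_2\|_\diamond^2\le3\kappa v_n\rho_n^2/n^2$. The matrices $M_i^\circ M_j+M_j^\circ M_i$ are orthogonal in $L^2$ for different pairs $i<j$. Hence
$$\mathbb E\Big\|\sum_{i\ne j}M_i^\circ M_j\Big\|_\diamond^2\le6\kappa v_n\rho_n^2 .$$
The diagonal sum $\sum_iM_i^\circ M_i$ has variance at most $3n\mathbb E\|M_1\|_F^4\le Cv_n^2\rho_n^2$ in this norm.

It remains to bound the means. The mean of $M^TM-\Gamma$ is $-I/n$, whose norm is at most $\sqrt3\,k/n$. The mean of $M^2$ is $n^{-1}\{\mathbb E[(\xi^T\psi)\psi\xi^T]-I\}$. Since $\mathbb E(\xi^T\psi)^2\le\kappa nv_n$ and $\mathbb E[\|\psi\|^2\|\xi\|^2]=n\rho_n^2$, its norm is at most $\sqrt{3\kappa v_n}\,\rho_n+\sqrt3\,k/n$. ∎

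**Lemma 5.** *Let $M$ be a fixed square matrix, and put $\mathcal F=Z^TMZ-\operatorname{tr}M$ and $Q=\|MZ\|^2$. For $t\in\mathbb R$,*
$$\big|\mathbb E_Ze^{\mathrm it(\mathcal F+Q/2)}-\mathbb E_Ze^{(\mathrm it-t^2)Q/2}\big|\le C_t(1+\|M\|_F)\|M^2\|_\diamond ,$$
*where $C_t$ depends only on $t$.*

*Proof.* For $u$ between $0$ and $t$, let
$$\mathcal H_u=\exp\{\mathrm iu\mathcal F+(u^2-t^2+\mathrm it)Q/2\},$$
so that $|\mathcal H_u|\le1$. The difference to be bounded is $\mathbb E_Z\mathcal H_t-\mathbb E_Z\mathcal H_0$. Gaussian integration by parts gives $\mathbb E_Z[\mathcal F\mathcal H_u]=\mathbb E_Z[(MZ)^T\nabla\mathcal H_u]$. Direct differentiation gives
$$(MZ)^T\nabla\mathcal H_u=\mathcal H_u\big\{\mathrm iu(Q+Z^TM^2Z)+(u^2-t^2+\mathrm it)(M^2Z)^TMZ\big\}.$$
The terms in $Q$ therefore cancel in $\frac d{du}\mathbb E_Z\mathcal H_u=\mathbb E_Z[(\mathrm i\mathcal F+uQ)\mathcal H_u]$. What remains is bounded in modulus by
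$$|t|\,\|M^2\|_\diamond+(t^2+|t|)\|M^2\|_F\|M\|_F .$$
Integrate over $u$. ∎

*Proof of Theorem 2.* The function $q\mapsto\mathbb P(4\eta^2\le q)$ is concave on $[0,\infty)$, so Jensen's inequality gives the upper bound in (10). Since $\mathbb P(|\eta|>y)\le e^{-y^2/2}$,
$$1-\Psi_n\le\mathbb E_Ze^{-Z^T\Gamma Z/8}=\det(I+\Gamma/4)^{-1/2}\le(1+\rho_n^2/4)^{-1/2}.$$
This proves (10). We prove (9) in three steps.

**Step 1 (reduction).** By (6), (11) and the affine invariance of total variation, the left side of (9) is, up to $o_P(1)$, the distance between the laws of $B^{-1}G^{1/2}Z$ and $Z$ given the data. Since $\|G-I\|_F=o_P(1)$, Pinsker's inequality gives $\|N(0,G)-N(0,I)\|_{\rm TV}=o_P(1)$. So it suffices to show that
$$\mathcal T_n:=\|N(0,(B^TB)^{-1})-N(0,I)\|_{\rm TV}=\Psi_n+o_P(1).$$
Passing to subsequences, we may assume that $\rho_n\to\infty$ or that $\rho_n$ is bounded.

**Step 2 ($\rho_n\to\infty$).** Let $y_1,\dots,y_k$ be the eigenvalues of $B^TB$. The Hellinger affinity of the two laws is $\mathcal A=\prod_l\{2\sqrt{y_l}/(1+y_l)\}^{1/2}$, and $\mathcal T_n\ge1-\mathcal A$. Using $y+y^{-1}-2\ge y-1-\log y\ge0$, we obtain
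$$\mathcal A^{-4}=\prod_l\Big(1+\frac{y_l+y_l^{-1}-2}4\Big)\ge1+\frac{\|M\|_F^2+2\operatorname{tr}M-2\log|\det B|}4 .$$
By Lemma 3, $\operatorname{tr}M$ and $\log|\det B|$ are $o_P(1)$. By Lemma 4, $\|M\|_F^2=\rho_n^2+o_P(\rho_n)$. Hence $\mathcal T_n\to1$ in probability, and $\Psi_n\to1$ by (10).

**Step 3 ($\rho_n$ bounded).** The density of $N(0,(B^TB)^{-1})$ with respect to $N(0,I)$ is $e^{-\mathcal L}$, where
$$\mathcal L(z)=z^TMz+\tfrac12\|Mz\|^2-\log|\det B| .$$
Thus $\mathcal T_n=\mathbb E_Z(1-e^{-\mathcal L(Z)})_+$.

By tightness and Lemmas 3 and 4, every subsequence has a further subsequence along which $Z^T\Gamma Z$ converges in law to some $Q_\infty$ and, almost surely,
$$\operatorname{tr}M\to0,\qquad \det B\to1,\qquad \|M^2\|_\diamond\to0,\qquad \|M^TM-\Gamma\|_\diamond\to0 .$$
Fix a data sequence with these properties. Then $\|M\|_F$ is bounded, and $\|MZ\|^2$ converges in law to $Q_\infty$. By Lemma 5,
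$$\mathbb E_Ze^{\mathrm it\mathcal L(Z)}\to\mathbb Ee^{(\mathrm it-t^2)Q_\infty/2}\qquad\text{for every }t .$$
So $\mathcal L(Z)$ converges in law to $Q_\infty/2+\sqrt{Q_\infty}\,\eta$, with $\eta$ independent of $Q_\infty$.

The function $y\mapsto(1-e^{-y})_+$ is bounded and continuous. For $q\ge0$, direct integration gives
$$\mathbb E(1-e^{-q/2-\sqrt q\,\eta})_+=\mathbb P(4\eta^2\le q).$$
Hence $\mathcal T_n\to\mathbb P(4\eta^2\le Q_\infty)$, which is also the limit of $\Psi_n$. This proves (9). ∎

### 5.4. Proof of Theorem 3

Apply Lemma 3 with $F=a_n^TO_2\Lambda^{-1}$, for which $\|F\|_F^2=n\sigma_n^2$. By (11) and (13), $a_n^T\hat V_na_n/\sigma_n^2\to1$ in probability. Together with (6), this proves the first claim.

By (11) and (12), $a_n^T(\hat b-b^*)=F\bar u+o_P(\sigma_n)$. We have $F\psi=a_n^T\Phi_{WX}^{-1}\phi(W)$. The difference between $F\bar u$ and the stated leading term is $F\,\mathbb E_n[\psi_i(g_0-g_{b^*})(X_i)]$. It has mean zero and variance at most $\kappa\beta_n^2\sigma_n^2=o(\sigma_n^2)$. ∎

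## 6. Discussion

### 6.1. Multivariate case

The proofs under (Q) use only the orthonormality of the basis, the upper bound in (4) and the unit volume of the domain. The lower bound in (4) enters only through (8). Theorems 1–3 under (Q) therefore hold without change for $X\in[0,1]^{d_X}$ and $W\in[0,1]^{d_W}$, with any two orthonormal systems of the same size $k$ that satisfy the upper bound.

### 6.2. Open directions

The determinant argument needs as many instruments as regressors, as in Kato's construction, and we have not determined the thresholds for overidentified sieves. Condition (Q) also excludes priors whose coordinate scales shrink to zero. Such priors regularize by themselves, so Theorem 1(i) does not rule out their consistency when $v_n\not\to0$. It would be of interest to find the corresponding exact criterion for them.
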